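# The Ground Holding Problem with Ordered Banks: A Complexity Classification by Window Overlap and Bank Size

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In the ground holding problem with banking constraints (GHB) of Hoffman and Ball, each bank of flights must land within a movable time window, whose opening is marked by a ghost flight. We ask whether GHB remains difficult once the order of the ghost flights is prescribed. We retain the original objective, a weighted sum of delays raised to a fixed rational power σ > 1, and we leave the order of the non-bank flights free.

Suppose that no period may lie in more than κ windows and that no bank has more than K flights, where κ and K are constants or infinite. We show that the ordered problem can be solved in a number of operations polynomial in the numbers of flights and periods if κ = 1, or if κ and K are both finite. In every other case it is strongly NP-hard. We also show that GHB, with or without a prescribed order, is W[1]-hard in the number B of banks. Under the exponential time hypothesis, the exponent B that results from branching on the ghost flights cannot be reduced to o(B).

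## 1. Introduction

When an airport loses arrival capacity, inbound flights are held at their origins and given later landing times. At a hub, these delays can break up the groups of flights, called banks, that exchange passengers. A carrier will want each bank kept together. It may also want its banks to come in their published order, since gates and crews have been planned around that order.

The underlying model is the single-airport ground holding problem (GH). There are periods $t=1,\dots,T$ with capacities $b_t$, and a set $F$ of flights. Flight $f$ is scheduled for period $a_f$ and has a nonnegative integer weight $C_f$. It must be assigned a period $t_f\ge a_f$, and at most $b_t$ flights may be assigned to period $t$. The objective is

$$\text{Min }\sum_{f\in F}c_f(t_f),\qquad c_f(t)=C_f\,(t-a_f)^\sigma, \tag{1.1}$$

where $\sigma>1$ is fixed. We take σ to be rational.

Hoffman and Ball [9] add disjoint banks $\Phi_1,\dots,\Phi_B\subseteq F$ with widths $w_1,\dots,w_B$. In their ghost flight model (XGF), bank $i$ has a fictitious flight that lands in some period $z_i$ and uses no capacity. The banking constraints say that

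$$z_i\le t_f\le z_i+w_i-1\qquad\text{for all } i,\ \text{for all } f\in\Phi_i. \tag{1.2}$$

We call $[z_i,z_i+w_i-1]$ the *window* of bank $i$. The resulting problem is GHB. Fixing $z$ leaves a transportation problem, so $T^B$ transportation problems suffice to solve GHB. Hoffman and Ball found branching on the ghost flights to be very effective.

It is easy to see that GHB is NP-hard, because placing banks of width one is bin packing. That argument, however, depends on the freedom to permute the banks. This raises the question that we address: *if the order of the ghost flights is given, is it still hard to choose their times?*

The answer depends on the number κ of windows allowed to share a period, and on the largest bank size $K$.

| | $K$ bounded | $K$ unbounded |
|---|---|---|
| κ = 1 | polynomial (Theorem 1) | polynomial (Theorem 1) |
| κ ≥ 2, fixed | polynomial (Theorem 2) | strongly NP-hard (Theorem 3) |
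| κ = ∞ | strongly NP-hard (Theorem 4) | strongly NP-hard |

Even when κ = 1, the banks cannot be timed separately. They interact through the non-bank flights, any number of which may be held past any number of banks.

GH goes back to Odoni [13], and the allocation of slots to banks was also studied by Carlson [5]. We know of no earlier polynomial algorithm for a comparable case of GHB with an unbounded number of banks. Jobs linked by time lags have been treated by Wikum, Llewellyn and Nemhauser [17]. Bodlaender and van der Wegen [4] proved W[1]-hardness in the number of chains when the lags are exact or are lower bounds; a bank imposes only upper bounds. Without capacities, timing under lags is a minimum cut problem, as surveyed by Möhring et al. [11].

Our algorithms borrow from two lines of work. Discrete convexity was used by Begen and Queyranne [2] to time a fixed sequence of appointments. The device of splitting a schedule at an extremal job is taken from Baptiste [1], who requires the difference of any two cost functions to be monotone. The costs (1.1) do not have that property.

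Section 2 states the ordered model. Section 3 gives the two algorithms, and section 4 gives the hardness results, with two proofs deferred to the Appendix. Section 5 contains closing remarks.

## 2. The Ordered Model

Let $Z^i_t$ be the binary variable of XGF that equals one when $z_i=t$. We add to XGF the constraints

$$\sum_{s\le t}Z^{i+1}_s\le\sum_{s\le t}Z^{i}_s\qquad\text{for all } t,\ \text{for all } i<B, \tag{2.1}$$

$$\sum_{i=1}^B\ \sum_{t-w_i<s\le t}Z^i_s\le\kappa\qquad\text{for all } t. \tag{2.2}$$

Constraint set (2.1) says that $z_1\le\dots\le z_B$. Constraint set (2.2) limits the overlap of the windows and is omitted when κ = ∞. We write OGHB(κ, K) for this problem restricted to banks of at most $K$ flights.

The capacities are listed period by period, and we put $N=|F|+T$. Running times count arithmetic operations and comparisons on the coefficients $c_f(t)$. For integer σ, the algorithms are also polynomial in the bit model. In section 3 we make two assumptions, neither of which loses generality.

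**Assumption 1.** *The total capacity equals the number of flights.* To arrange this, reduce each $b_t$ to at most $|F|$. If too little capacity remains, the problem is infeasible. Otherwise add non-bank flights with $a_f=1$ and $C_f=0$.

**Assumption 2.** *The flights are numbered $1,2,\dots$ so that $g<f$ implies $a_g\le a_f$.*

Both algorithms use the objective only through the following lemma. It says that once a later-scheduled flight becomes more urgent than an earlier one, it stays more urgent. Let $\Delta_f(t)=c_f(t+1)-c_f(t)$.

**Lemma 1:** For $g<f$ there is a $\theta_{gf}\in\{a_f,\dots,T,\infty\}$ such that, for $a_f\le t\le T$,

$$\Delta_f(t)>\Delta_g(t)\iff t\ge\theta_{gf}.$$

In particular, $\delta=c_f-c_g$ satisfies $\delta(s)\le\max\{\delta(r),\delta(t)\}$ for periods $a_f\le r\le s\le t$.

**Proof:** For real $t>a_f$,

$$\delta'(t)=\sigma(t-a_g)^{\sigma-1}\left[C_f\Big(\frac{t-a_f}{t-a_g}\Big)^{\sigma-1}-C_g\right].$$

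The bracket is nondecreasing in $t$. If $\delta(t+1)>\delta(t)$, then δ′ is positive somewhere in $(t,t+1)$, and hence at all later times. So, on the integers, δ is nonincreasing up to some point and strictly increasing afterward. •

## 3. Polynomial Cases

### 3.1 Banks that land one after another

For a set $G$ of flights and $Y\in\mathbb Z^T$, let $V_G(Y)$ be the least cost of landing the flights of $G$ so that exactly $Y(t)$ of them have landed by the end of each period $t$. Capacities play no part in this definition. The value is finite exactly when

$$0\le Y(1)\le\dots\le Y(T)=|G|\quad\text{and}\quad Y(t)\le|\{f\in G:a_f\le t\}|\ \text{ for all } t. \tag{3.1}$$

Otherwise we set $V_G(Y)=\infty$.

**Lemma 2:** $V_G$ is submodular. That is, $V_G(Y\wedge Y')+V_G(Y\vee Y')\le V_G(Y)+V_G(Y')$, where ∧ and ∨ denote the componentwise minimum and maximum.

**Proof:** A function $V:\mathbb Z^T\to\mathbb R\cup\{\infty\}$ is submodular if it satisfies the discrete midpoint inequality

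$$V\Big(\Big\lceil\frac{Y+Y'}2\Big\rceil\Big)+V\Big(\Big\lfloor\frac{Y+Y'}2\Big\rfloor\Big)\le V(Y)+V(Y') \tag{3.2}$$

for all $Y,Y'$ (Murota [12], Theorem 7.7). We verify (3.2), assuming that its right-hand side is finite.

Take optimal assignments for $Y$ and $Y'$, and merge their landing times into a list $s_1\le\dots\le s_{2|G|}$. Each flight owns two positions in the list. The odd positions have cumulative counts $\lceil(Y+Y')/2\rceil$, and the even positions have cumulative counts $\lfloor(Y+Y')/2\rfloor$. So it suffices to redistribute the positions, without raising the cost or landing a flight before its scheduled time, until each flight owns one position of each parity.

Let $f$ be the highest-numbered flight, and let it own positions $p<r$. Suppose that a position $q$ lies strictly between them, and let $g$ be its owner. The times $s_p,s_q,s_r$ are all at least $a_f\ge a_g$. Exchange $q$ for whichever of $p,r$ has the larger value of $\delta=c_f-c_g$. The cost changes by

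$$\delta(s_q)-\max\{\delta(s_p),\delta(s_r)\},$$

which is nonpositive by Lemma 1, and the positions of $f$ move closer together.

Repeat until they are adjacent, and so of opposite parity. Deleting $f$ and its two positions preserves the parity of all other positions, so the proof is completed by induction. •

Inequality (3.2) is a min-plus counterpart of inequalities of Skandera [15] for minors of totally nonnegative matrices.

**Theorem 1:** Let the bank flights be partitioned into groups $G_1,\dots,G_r$, each contained in one bank. Add to GHB the requirement that

$$t_f\le t_g\qquad\text{whenever } f\in G_j,\ g\in G_{j'} \text{ and } j<j', \tag{3.3}$$

together with any constraints of the form $z_i-z_{i'}\le d_{ii'}$ with integer $d_{ii'}$. The resulting problem can be solved in polynomial time. In particular, so can OGHB(1, ∞).

**Proof:** Let $\tau_1\le\dots\le\tau_m$ be the landing times of the bank flights, and let $Y(t)=|\{k:\tau_k\le t\}|$. Under (3.3), the first $|G_1|$ times belong to $G_1$, the next $|G_2|$ to $G_2$, and so on. The number of flights of $G_j$ landed by $t$ is therefore $\pi_j(Y(t))$, where

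$$\pi_j(y)=\min\Big\{|G_j|,\ \max\Big\{0,\ y-\sum_{l=1}^{j-1}|G_l|\Big\}\Big\}.$$

Let $G_0$ be the set of non-bank flights, and let $A(t)=b_1+\dots+b_t$. By Assumption 1, the least cost attainable with the times τ is

$$\Psi(Y)=V_{G_0}(A-Y)+\sum_{j=1}^rV_{G_j}(\pi_j\circ Y).$$

Each $\pi_j$ is nondecreasing, so $Y\mapsto\pi_j\circ Y$ preserves ∧ and ∨. The map $Y\mapsto A-Y$ interchanges them. By Lemma 2, Ψ is submodular.

We next describe the feasible pairs $(\tau,z)$ in variables of the Bertsimas–Stock type [3]. Let $W_{kt}=1$ if $\tau_k\le t$, and let $W^i_t=1$ if $z_i\le t$. These variables are nondecreasing in $t$. They equal 0 for $t<1$ and 1 for $t\ge T$. There are three further kinds of constraint.

(i) The ordering of the $\tau_k$, the constraints (1.2) and the added constraints on $z$ are all difference constraints on $(\tau,z)$, because the bank of each position $k$ is known. A constraint $u\le u'+d$ is equivalent to the implications "$u'\le t$ implies $u\le t+d$" for all $t$.

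(ii) The capacity constraint $Y(t)-Y(t-1)\le b_t$ is equivalent to $W_{k+b_t,\,t}\le W_{k,\,t-1}$ for $1\le k\le m-b_t$.

(iii) By (3.1), the remaining conditions for Ψ to be finite are upper and lower bounds on individual values $Y(t)$. These fix some variables or show the problem to be infeasible.

The feasible binary vectors are thus defined by fixed values and implications, so they form an explicitly given ring family. Intersection and union in this family correspond to ∧ and ∨ on $Y$. A submodular function can be minimized over such a family with polynomially many operations and evaluations (Schrijver [14]). Each evaluation of Ψ consists of $r+1$ transportation problems.

For OGHB(1, ∞), take the banks as the groups. Constraints (2.1) and (2.2) then amount to $z_i+w_i\le z_{i+1}$ for $i<B$, and these imply (3.3). •

Taking each group to be a single flight gives a second special case.

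**Corollary 1:** GHB is polynomially solvable if the bank flights must land in a prescribed order, such as the order in which they were scheduled. The bank sizes and the overlap of the windows may be arbitrary.

### 3.2 Small banks with bounded overlap

When windows overlap, $Y$ no longer determines which bank owns each landing time. If κ and $K$ are bounded, we can instead record the status of the banks period by period. The waiting non-bank flights are too numerous to be recorded in this way, but the next lemma lets us reconstruct the sets that we need.

**Lemma 3:** Suppose that the non-bank flights can be assigned one-to-one to a given nondecreasing list of landing times. Then some minimum-cost assignment has the following property: for all $g<f$, flight $f$ precedes $g$ in the list if and only if $t_g\ge\theta_{gf}$.

**Proof:** Among the minimum-cost assignments, take one that maximizes $\sum_f f\,t_f$. Let $g<f$ and $\delta=c_f-c_g$. Exchanging the two flights changes the cost by $\delta(t_g)-\delta(t_f)$.

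If $\theta_{gf}\le t_g<t_f$, the exchange is feasible and lowers the cost. If $t_f<t_g<\theta_{gf}$, it is feasible, does not raise the cost, and increases $\sum_f f\,t_f$. Both cases are impossible, so the property holds whenever $t_f\ne t_g$.

Finally, list the flights within each period $t$ by decreasing $\Delta_f(t)$, breaking ties by increasing flight number. By Lemma 1, the property then holds within each period. •

**Theorem 2:** For finite κ, OGHB(κ, K) can be solved in $(2^KN)^{O(\kappa)}$ operations.

**Proof:** We first build an acyclic network whose paths are the schedules of the bank flights.

A *state* for period $t$ records the number $j$ of ghost flights landed by $t$. It also records a triple $(i,z_i,S_i)$ for each of the at most κ banks whose windows contain $t$. Here $S_i\subseteq\Phi_i$ is the set of flights landed by $t$. We require $S_i=\Phi_i$ if $t=\min\{T,z_i+w_i-1\}$, and $j=B$ if $t=T$. The only state for period 0 has $j=0$ and no triples. Each period has at most $(B+1)(1+BT2^K)^\kappa$ states.

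A state for $t$ with count $j'$ may follow a state for $t-1$ with count $j\le j'$ under two conditions.

(i) Its banks are the old banks whose windows contain $t$, each with the same $z_i$ and a superset of the old $S_i$, together with the banks $j+1,\dots,j'$, each with $z_i=t$.

(ii) The set $S$ of newly landed flights satisfies $|S|\le b_t$, and $a_f\le t$ for all $f\in S$.

Represent each such transition by a directed path. It has one arc of cost $\sum_{f\in S}c_f(t)$, followed by $b_t-|S|$ *free* arcs $e$ with cost zero and time $t(e)=t$. Add an initial arc entering the state for period 0. Join all states for period $T$ to the tail of a final arc. These added arcs have cost zero and are not free.

A feasible solution of OGHB is now a path from the initial arc to the final arc, together with a bijection between its free arcs and the set $G_0$ of non-bank flights that respects the scheduled times.

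A *placement* is a pair $x=(g,e)$, where $g\in G_0$ and $e$ is a free arc with $t(e)\ge a_g$. Define

$$L(x)=\{f\in G_0:f>g,\ \theta_{gf}\le t(e)\},\qquad R(x)=\{f\in G_0:f>g,\ \theta_{gf}>t(e)\}.$$

We regard the initial and final arcs as placements $x_0,x_1$ of a flight numbered 0, with $R(x_0)=L(x_1)=G_0$. Whenever the arc of $y$ comes after the arc of $x$ on some path, let

$$M(x,y)=R(x)\cap L(y).$$

If $M(x,y)$ is empty, let $P(x,y)$ be the least cost of a path that links the two arcs and has no free arc between them. Otherwise let $h=\min M(x,y)$, and put

$$P(x,y)=\min_{u=(h,e)}\big\{P(x,u)+c_h(t(e))+P(u,y)\big\}. \tag{3.4}$$

The minimum is over the placements $u$ for which $M(x,u)$ and $M(u,y)$ are defined, are disjoint, and have union $M(x,y)\setminus\{h\}$. An empty minimum is ∞.

By induction on $|M(x,y)|$, a finite value $P(x,y)$ is the cost of a linking path whose free arcs are filled by exactly the flights of $M(x,y)$. Since $M(x_0,x_1)=G_0$, the value $P(x_0,x_1)$ is at least the optimum.

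For the reverse inequality, take an optimal solution that satisfies Lemma 3. Let $x$ and $y$ be two of its placements, with $x$ first. Call the pair *good* if each non-bank flight between them has a higher number than the flights of both $x$ and $y$.

By Lemma 3, $R(x)$ consists of the higher-numbered flights that follow $x$, and $L(y)$ consists of the higher-numbered flights that precede $y$. So, for a good pair, $M(x,y)$ is exactly the set of non-bank flights between $x$ and $y$. If $u$ places the lowest-numbered of these, then $(x,u)$ and $(u,y)$ are good, and $u$ is allowed in (3.4). By induction, $P(x,y)$ is at most the cost that the solution incurs between $x$ and $y$. The pair $(x_0,x_1)$ is good, so $P(x_0,x_1)$ equals the optimum.

The work is polynomial in $|G_0|$ and the size of the network, which gives the stated bound. •

By the construction of Martin, Rardin and Campbell [10], a recursion of this kind can also be written as a linear program, with one variable for each choice in the recursion.

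**Corollary 2:** If all widths and all capacities are bounded by constants $w$ and $\beta$, then OGHB(∞, ∞) is polynomially solvable.

**Proof:** In a feasible instance, no bank has more than $\beta w$ flights. A bank whose window contains $t$ lands entirely within $[t-w+1,t+w-1]$. Hence at most $\beta(2w-1)$ windows contain $t$, and Theorem 2 applies. •

## 4. Hardness Results

We now show that large banks make the problem hard as soon as two windows may overlap. The reduction uses the fact that, when every slot is filled, a function of time that is added to the cost of every flight has no effect on the choice of schedule. Up to such a function, the costs (1.1) can imitate arbitrary quadratics, including concave ones.

**Lemma 4:** Let $H$ be a positive integer and let $0<\varepsilon\le1$ be rational. Let quadratics $q_f$ be given, with rational coefficients of absolute value at most $H$. In polynomial time one can find positive integers $t_0$, $S$, $C_f$ and $a_f<t_0$, rationals $k_f$, and an integer quadratic ψ such that

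$$\big|\,c_f(t_0+x)/S-k_f-\psi(x)-q_f(x)\,\big|\le\varepsilon\qquad\text{for all } f \text{ and } 0\le x\le H.$$

All these numbers are bounded in absolute value by a polynomial in $H/\varepsilon$.

**Proof:** See the Appendix. •

**Theorem 3:** For every κ ≥ 2, OGHB(κ, ∞) is strongly NP-hard.

**Proof:** We are given positive integers $p_1,\dots,p_n$, written in unary, with sum $DU$. The question is whether they can be divided among $D$ bins with sum $U$ each. This problem contains 3-Partition and is NP-complete [8].

*Periods.* We measure time by $x=t-t_0$, with $t_0$ to be chosen later. Let $h=2D+2$. For $i=1,\dots,n$, *stage* $i$ consists of the periods

$$x_{id}=2ih+(-1)^id,\qquad d=1,\dots,D.$$

Period $x_{id}$ has capacity $U$ and *label* $d$. For $i=0,\dots,n$, the period $\mu_i=(2i+1)h$ has capacity 1. The horizon ends at $\mu_n$, and all other periods have capacity 0.

*Flights.* There are three kinds.

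(i) For $i=0,\dots,n$, *separator* $i$ is a bank of width 1 with one flight, scheduled at $\mu_i$. Its weight will exceed the budget, so it must land on time.

(ii) For $i=1,\dots,n$, *item* $i$ is a bank of width 1 with $p_i$ flights. Each has the quadratic $q(x)=-(x-2ih)^2$.

(iii) For $i=1,\dots,n-1$ and $d=1,\dots,D$, there are $U$ *link flights* of type $(i,d)$. Each has the quadratic

$$q(x)=(-1)^i d\left[\frac{(x-\mu_i)^2}{r_{id}}-h\right],\qquad r_{id}=h-(-1)^id.$$

For even $i$, the link flights are non-bank flights. For odd $i$, those of types $(i,1),\dots,(i,D)$ form a bank, *link* $i$, of width $2h+2D+1$.

The prescribed order begins with separator 0. It continues, for $i=1,\dots,n$, with link $i$ (if that bank exists), item $i$ and separator $i$.

*Where the flights can land.* Consider a feasible schedule with all separators on time. The other $nDU$ flights fill the stage periods exactly. The order confines item $i$ to stage $i$. For odd $i$, the ghost flight of link $i$ lands between $\mu_{i-1}$ and $2ih+D$. Its window therefore closes by $2(i+1)h+3D$, which is before stage $i+2$. So this bank can use only stages $i$ and $i+1$.

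*Costs.* If a flight lands in a period $x$ with label $e$, define its *excess* to be $q(x)+e^2$. Every item flight has excess 0.

Both $x_{ie}$ and $x_{i+1,e}$ lie at distance $r_{ie}$ from $\mu_i$. In either period, a link flight of type $(i,d)$ has excess

$$(-1)^id\left[\frac{r_{ie}^2}{r_{id}}-h\right]+e^2=\frac{h}{r_{id}}\,(e-d)^2,$$

as one sees by substituting $r_{ie}=r_{id}+(-1)^i(d-e)$. This is 0 if $e=d$, and at least 1/2 otherwise. A link flight can use another stage only if $i$ is even. In that case $|x-\mu_i|\ge2h$ and $r_{id}\le h$, so its excess is at least $3h$.

Thus the total excess is 0 if every link flight of each type $(i,d)$ lands at $x_{id}$ or $x_{i+1,d}$. Otherwise it is at least 1/2.

*Equivalence.* Suppose that the total excess is 0. The $nU$ slots with label $d$ then hold $(n-1)U$ link flights, and hence $U$ item flights. Each item occupies a single period, so the labels give the required division into bins.

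Conversely, let such a division be given. If item $i$ is in bin $d$, land it at $x_{id}$. Let $y_{id}$ be the total size of the items $j\le i$ in bin $d$. Land $y_{id}$ link flights of type $(i,d)$ at $x_{i+1,d}$, and the remaining $U-y_{id}$ at $x_{id}$. Every stage period receives $U$ flights, and the total excess is 0.

For odd $i$, give link $i$ the window $[2ih-D,\,2(i+1)h+D]$. These windows are pairwise disjoint, and so are the windows of the items and separators. The order is respected, and no period lies in more than two windows.

*The actual costs.* Apply Lemma 4 to the item and link flights. Take $\varepsilon=1/(5nDU)$ and a polynomially bounded $H\ge\mu_n$ that exceeds all coefficients in absolute value. Let

$$E=\sum_fk_f+U\sum_{i,d}\big(\psi(x_{id})-d^2\big).$$

When the separators are on time, the cost divided by $S$ is within 1/5 of $E$ plus the total excess. So the budget $S(E+1/4)$ can be met exactly when the division into bins exists. All numbers, including $T$, are polynomially bounded. •

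The next theorem deals with unlimited overlap. Its first two parts apply to the original problem of Hoffman and Ball.

**Theorem 4:** The following hold even if every flight belongs to a bank and all banks have the same width.

(a) GHB is strongly NP-hard for banks of four flights.

(b) GHB is W[1]-hard with parameter $B$. Unless the exponential time hypothesis fails, it cannot be solved in time $\phi(B)N^{o(B)}$ for any computable function φ, even with polynomially bounded weights.

(c) Parts (a) and (b) remain true when the order constraints (2.1) are imposed. Moreover, OGHB(∞, 1) is strongly NP-hard.

**Proof:** See the Appendix. •

Theorems 1–4 together give the classification.

**Corollary 3:** Let $\kappa,K\in\{1,2,\dots\}\cup\{\infty\}$. Then OGHB(κ, K) is polynomially solvable if κ = 1 or if κ and $K$ are both finite. Otherwise it is strongly NP-hard.

## 5. Closing Remarks

A prescribed order removes the difficulty of GHB when the banks land one at a time, however large they are. It does not do so when two large banks may be open together. Hoffman and Ball regarded branching on the marker variables as essential, on the evidence of their experiments. Theorem 4 gives that judgment a worst-case counterpart: under the exponential time hypothesis, no exact method improves on the exponent $B$ by more than a constant factor.

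The periods of zero capacity in our reductions are only a convenience. All capacities can be made equal by adding, in each period, non-bank flights whose weights exceed the budget. The reductions do use wide windows and long delays, so they say little about the difficulty of any particular day's traffic.

We have not tested the algorithms, and the polynomial in Theorem 2 has high degree. Theorem 1 seems the more promising for computation, since it needs only a transportation code and a routine for submodular minimization. We have also left open the complexity of the hard cases when all weights $C_f$ are equal.

## Appendix

**Proof of Lemma 4:** Constants in this proof depend only on σ. Let $\Lambda=\lceil cH^5/\varepsilon\rceil$ for a sufficiently large constant $c$, and let $\psi(x)=(H+1)x^2+\Lambda x$.

Fix $f$ and write $\psi+q_f=\alpha x^2+\beta x+\gamma$. Then $1\le\alpha\le2H+1$ and $\Lambda/2\le\beta\le2\Lambda$. Put

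$$\ell=\left\lceil\frac{(\sigma-1)\beta}{2\alpha}\right\rceil,\qquad C^*=\frac{\beta}{\sigma\,\ell^{\sigma-1}}.$$

We have $\ell=\Omega(\Lambda/H)$, so $\ell\ge H$. For $0\le x\le H$, Taylor's theorem gives

$$C^*(\ell+x)^\sigma=\frac{\beta\ell}{\sigma}+\beta x+\frac{(\sigma-1)\beta}{2\ell}x^2+O\Big(\frac{\beta x^3}{\ell^2}\Big).$$

The coefficient of $x^2$ is within $\alpha/\ell$ of α, and $\beta/\ell=O(H)$. So, with $k_f=\beta\ell/\sigma-\gamma$, the left-hand side differs from $k_f+\psi(x)+q_f(x)$ by $O(H^4/\ell)=O(H^5/\Lambda)$. This is at most ε/2.

Let $t_0$ be one more than the largest ℓ over all flights, and put $a_f=t_0-\ell$. Let $S=\lceil4(t_0+H)^{\lceil\sigma\rceil}/\varepsilon\rceil$, and take for $C_f$ a positive integer within 2 of $SC^*$. This rounding adds an error of at most ε/2. •

**Proof of Theorem 4:** We reduce from the following problem. There are variables $v_1,\dots,v_k\in\{0,\dots,n\}$ and clauses $1,\dots,D$. Each clause is a disjunction of *conditions* "$v_i\in S$", where $S$ is a proper subset of $\{0,\dots,n\}$. At least one set in each clause is nonempty. The question is whether all clauses can be satisfied. By adding conditions with $S=\emptyset$, we may assume that every variable occurs in exactly $m\ge1$ conditions.

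Variable $i$ will be represented by two banks, $P_i$ and $Q_i$. Its value determines which of their flights land late. The remaining flights will fit into the early periods exactly when all clauses are satisfied.

*Constants.* Put

$$\Omega_0=m\sum_{u=0}^{n-1}(2n-u),\qquad A=k\Omega_0+1,\qquad \Theta=k\Omega_0+Amn\,\frac{k(k+1)}2,$$

$$R=\lceil8\sigma\Theta\rceil,\qquad \Gamma=R(\Theta+1),\qquad H=k\Gamma,\qquad \alpha_i=1+(i-1)\Gamma.$$

Let $J$ be $H+D$ raised to the denominator of σ, so that $J\ge H+D$ and $J^\sigma$ is an integer. Let $L=RJ$. The common width is $w=L+H+D$, and the budget is $(\Theta+\tfrac12)L^\sigma$. The choice of $R$ gives

$$(1+1/R)^\sigma\le1+1/(4\Theta). \tag{A.1}$$

For $0\le v\le n$, let $g(v)=m(2nv-v^2)$ and $p(v)=\lceil R\,g(v)^{1/\sigma}\rceil$. Then

$$g(v)\le\big(p(v)/R\big)^\sigma\le g(v)\,(1+1/R)^\sigma. \tag{A.2}$$

The function $g$ is integer-valued, strictly increasing and at most Θ. Hence $0=p(0)<p(1)<\dots<p(n)<\Gamma$.

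*Flights.* Take a condition "$v_i\in S$" in clause $d$, and a value $u\in\{0,\dots,n\}$.

- If $u\ge1$, put into $P_i$ a flight of weight $Ai+u$.
- If $u\le n-1$, put into $Q_i$ a flight of weight $Ai+2n-u$.

We call these *ordinary* flights of *value* $u$. Their *label* is $d$ if $u\in S$, and $d-1$ otherwise. An ordinary flight with label $e$ is scheduled at $H+1+e$.

Each bank has $mn$ ordinary flights and one *pilot*. The pilot of $P_i$ is scheduled at $\alpha_i$ and has weight $J^\sigma$. The pilot of $Q_i$ is scheduled at $\alpha_i+p(n)$ and has weight $(\Theta+1)L^\sigma$.

*Periods.* Let $o_d$ be the number of conditions in the clauses numbered above $d$. Let $s_d$ be the sum of $|S|$ over the conditions in clause $d$. Define

$$\beta_0=n\,o_0=kmn,\qquad \beta_d=n\,o_d+s_d-1\quad(1\le d\le D),\qquad\beta_{D+1}=0.$$

The assumptions on the sets $S$ give $n\,o_d\le\beta_d<n\,o_{d-1}$ for $1\le d\le D$. So the sequence β is nonincreasing.

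Let $T=H+w$. Periods $1,\dots,H$ have capacity 2. For $0\le d\le D$, the *early* period $H+1+d$ has capacity $\beta_d-\beta_{d+1}$. For $1\le i\le k$ and $1\le v\le n$, the *late* period $(i,v)$ occurs at time $\alpha_i+p(v)+w-1$ and has capacity $m$. All other capacities are 0.

The $2kmn$ ordinary flights must fill the early and late periods exactly. An ordinary flight that lands late has a delay between $L$ and $L(1+1/R)$. One that lands early has a delay of at most $D$.

*The standard choice.* Given values $v_1,\dots,v_k$, the *standard choice* designates as late the ordinary flights of $P_i$ with value at most $v_i$, and those of $Q_i$ with value at least $v_i$. It has two properties.

(I) For each $i$ it designates $mn$ flights, of total weight $Aimn+\Omega_0-g(v_i)$. This is the unique lightest set of $mn$ ordinary flights of $P_i\cup Q_i$ that has at most $mv_i$ members in $P_i$.

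The weight follows from

$$m\sum_{u=1}^{v}u+m\sum_{u=v}^{n-1}(2n-u)=\Omega_0-g(v).$$

For minimality, note that every ordinary flight of $P_i$ is lighter than every ordinary flight of $Q_i$. Moreover, weight strictly increases with value in $P_i$ and strictly decreases with value in $Q_i$.

(II) The remaining ordinary flights fit into the early periods if and only if all clauses are satisfied.

To see this, note that each condition on $v_i$ leaves one flight for every value $u\ne v_i$. So $\beta_0$ flights remain. For $d\ge1$, the number of them with label at least $d$ is

$$n\,o_d+s_d-(\text{number of true conditions in clause } d).$$

By Hall's theorem, the flights fit exactly when this number is at most $\beta_d$ for every $d$.

*A satisfying assignment gives a schedule within the budget.* Delay the pilot of $P_i$ by $p(v_i)$, and land the pilot of $Q_i$ on time. Land each ghost flight with its pilot, and make the standard choice. The late flights of $P_i$ fill the periods $(i,v)$ with $v\le v_i$, and those of $Q_i$ fill the periods $(i,v)$ with $v>v_i$. The others land early, by (II). Every window contains all the early periods, so the schedule is feasible. Its ghost flights land in the order $P_1,Q_1,P_2,Q_2,\dots$

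By (I), (A.1) and (A.2), the pilots and the late flights cost at most

$$\Theta L^\sigma(1+1/R)^\sigma\le(\Theta+\tfrac14)L^\sigma.$$

The early flights have total weight at most $2\Theta$, and $D\le L/R$. They therefore cost at most $2\Theta L^\sigma/R\le L^\sigma/4$, and the budget is met.

*A schedule within the budget gives a satisfying assignment.* Here we assume no order on the ghost flights. The budget forces the pilot of $Q_i$ to be on time, and the pilot of $P_i$ to have a delay of less than Γ. Let $v_i$ be the largest $v$ for which $p(v)$ does not exceed that delay. By (A.2), this pilot costs at least $g(v_i)L^\sigma$.

No flight lands more than $w-1$ periods after its pilot. So no flight of $P_i\cup Q_i$ uses a late period $(j,v)$ with $j>i$, and no flight of $P_i$ uses $(i,v)$ with $v>v_i$.

Let Ω be $\sum_ig(v_i)$ plus the total weight of the late flights. The schedule costs at least $\Omega L^\sigma$. Since Ω is an integer, $\Omega\le\Theta$. If some flight of $P_i\cup Q_i$ used a period $(j,v)$ with $j<i$, we would have

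$$\Omega\ge Amn\,\frac{k(k+1)}2+A>\Theta.$$

So the periods $(i,1),\dots,(i,n)$ hold $mn$ flights of $P_i\cup Q_i$, at most $mv_i$ of them from $P_i$. By (I), $\Omega\ge\Theta$, with equality only for the standard choice. By (II), all clauses are satisfied.

*Conclusions.* All numbers in the construction are bounded by a polynomial in $k$, $m$, $n$ and $D$.

For (a), satisfiability is NP-complete when each variable occurs at most three times (Tovey [16]). This is the case $n=1$, $m=3$, in which every bank has four flights.

For (b), let a graph on the vertices $\{0,\dots,n\}$ be given. For all $i<j$, and all vertices $u,u'$ that are equal or nonadjacent, include the clause "$v_i\ne u$ or $v_j\ne u'$". The satisfying assignments are the ordered $k$-cliques, and $B=2k$. Clique is W[1]-hard [7]. Under the exponential time hypothesis, it has no algorithm with running time $\phi(k)n^{o(k)}$ [6].

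For (c), the schedule that we constructed respects a fixed order, and the converse argument used no order. So (a) and (b) hold under (2.1).

Finally, replace each bank by one-flight banks of width $w$, listed consecutively with the pilot last. The constructed schedule remains feasible if each new bank inherits the ghost time of the old one. Conversely, (1.2) and (2.1) still prevent any flight from landing more than $w-1$ periods after its pilot. This is the only use that we made of the banking constraints, so OGHB(∞, 1) is strongly NP-hard. •
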